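# Spectrally Sparse Signal Recovery from Magnitudes via Hankel Matrix Completion with Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers recovering a length-$n$ sum of $r$ off-the-grid sinusoids from the magnitudes of a few random samples when a reference signal is available. We show that the reference can replace all the missing phases. The method is a Hankel nuclear norm program that maximizes the correlation with the reference. The guarantees hold with high probability for signals with random separated frequencies, random phases, comparable amplitudes and known order $\log^{13}n\le r\le n/\log^{13}n$. Recovery is exact up to a global phase and a common frequency shift. If the reference has spectral error at most $c\log^{-3/2}n$ in the lifting domain, then $O(r\log^4n)$ magnitudes suffice, and recovery is stable under bounded noise. If it approximates only $s\ge C\log^7n$ of the sinusoids and contains $O(s)$ independent spurious ones, then $O((r^2/s)\log^7n)$ magnitudes suffice after a preprocessing step, provided this number is at most $n$. Autocorrelation methods use order $r^2$ magnitudes, so prior information yields a polynomial saving and remains effective far beyond $r=\sqrt n$.

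## I. Introduction

Spectrally sparse signals describe point sources in radar, imaging and diffraction. A one-dimensional signal $x\in\mathbb C^n$ of this kind has entries
$$x_k=\sum_{l=1}^r a_le^{\mathrm i2\pi kf_l},\qquad k=0,\dots,n-1,$$
with amplitudes $a_l\in\mathbb C$ and frequencies $f_l\in[0,1)$ that need not lie on a grid. Let $n=2N-1$, and define the normalized Hankel lifting
$$\mathcal H(z)=N^{-1}[z_{j+j'}]_{j,j'=0}^{N-1}.$$
The matrix $\mathcal H(x)$ has rank at most $r$.

Suppose that $x$ is observed on a random index set $\Omega$ and that a similar signal $\phi$ is known. Zhang, Liu and Cui [1] proposed the program
$$\min_z\ \|\mathcal H(z)\|_*-2\lambda\operatorname{Re}\langle\mathcal F(\mathcal H(\phi)),\mathcal H(z)\rangle\quad\text{s.t. } z_k=x_k,\ k\in\Omega,\tag{1}$$
where the operator $\mathcal F$ is a design choice. They report a saving of one logarithmic factor in the sample size. The saving cannot be much larger in their setting, because $O(r\log^4n)$ samples already recover an incoherent signal without a reference [2].

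There is much more to gain when the detector records only the magnitudes $|x_k|$. The sequence $|x_k|^2$ contains about $r^2$ sinusoids, at the differences $f_p-f_j$. Methods that first recover this autocorrelation use order $r^2$ samples. When $r\gg\sqrt n$, they cannot resolve it even from all $n$ magnitudes. Crystallographers handle this regime by starting from a related known structure, a practice called molecular replacement, but their algorithms are heuristic [3].

In this paper, we keep the objective of (1) and remove the phases from its constraints:
$$\min_z\ \|\mathcal H(z)\|_*-\operatorname{Re}\langle\mathcal F(\mathcal H(\phi)),\mathcal H(z)\rangle\quad\text{s.t. } |z_k|\le|x_k|,\ k\in\Omega.\tag{2}$$
We choose
$$\mathcal F(Z)=\operatorname{sgn}([Z]_r)+Z/\|Z\|,\tag{3}$$
where $[Z]_r$ is the rank-$r$ truncated SVD and $\operatorname{sgn}(U\Sigma V^H)=UV^H$ for a compact SVD.

For the random signals of Section II, we prove that (2) is exact from $O(r\log^4n)$ magnitudes, simultaneously for all sufficiently accurate references. The reference may therefore be built from the samples themselves. We then build one from a weak reference that approximates only $s$ sinusoids. Up to logarithmic factors, this takes $r^2/s$ magnitudes, provided $s$ exceeds both a power of $\log n$ and $r^2/n$ times such a power.

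### A. Related Literature

When phases are observed, nearly linear sample bounds are known for atomic norm minimization [4] and Hankel matrix completion [2], [5]. Prior information was added to these methods in [6] and [1].

Without phases, Moravec, Romberg and Baraniuk [7] recover the autocorrelation of an on-grid signal from order $r^2$ random magnitudes, up to a logarithm. Off-grid methods [8], [9] also pass through the autocorrelation. Jaganathan, Oymak and Hassibi [10] efficiently recover random on-grid signals with $r\le n^{1/2-\epsilon}$ from oversampled magnitudes. Local uniqueness and stability results reach nearly linear sparsity for on-grid models [11], [12], but they address well-posedness rather than efficient recovery.

Maximizing the correlation with an anchor under magnitude inequalities is the PhaseMax principle [13], [14]. The closest earlier result is that of Hand and Voroninski [15]. They add an $\ell_1$ penalty and prove recovery from $O(r\log(n/r))$ Gaussian magnitudes, given an anchor of constant correlation. Program (2) is a Hankel counterpart of their program. Their proof uses the fact that Gaussian magnitudes detect every sparse perturbation, which fails here. For every $f$, the $2r$-sparse perturbation $h_k=\mathrm ix_k\cos(2\pi fk)$ changes no magnitude to first order.

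Our preprocessing is a centered, subsampled form of the classical $\alpha$-synthesis [16]. The proofs also use the shift invariance behind the matrix pencil method [17], Maurey's empirical approximation, decoupling by random partitions, and empirical process bounds for random characters in the spirit of [18].

We know of no earlier guarantee of exact convex recovery of off-grid signals from a subquadratic number of randomly sampled, unmasked magnitudes.

### B. Paper Organization

Section II gives the model and notation. Section III states the guarantees for accurate references, and Section IV treats weak references. Section V presents the algorithm and its use without a reference. Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

Fix $\kappa\ge1$ and put $L=\log n$. The constants $C,c>0$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\kappa$. We always assume $n\ge n_0(\kappa)$. Distances between frequencies are taken modulo one.

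**Signal and sampling model.** Put $\Delta=L^2/N$, and suppose that $r$ is known and satisfies
$$L^{13}\le r\le n/L^{13}.\tag{4}$$

- Each $f_l$ is drawn uniformly from the points at distance at least $\Delta$ from $f_1,\dots,f_{l-1}$.
- The moduli $|a_l|\in[1,\kappa]$ are fixed. The phases of the $a_l$ are i.i.d. uniform and independent of the frequencies.
- The multi-set $\Omega$ consists of $m$ i.i.d. uniform indices in $\{0,\dots,n-1\}$, independent of $x$.

Write $\sigma^2=\sum_l|a_l|^2$. Magnitudes cannot distinguish the elements of
$$\mathcal O(x)=\{(e^{\mathrm i(\theta+\omega k)}x_k)_k:\theta,\omega\in\mathbb R\},$$
so the goal is to find one of them. The error of a reference is measured in the spectral norm by
$$\varepsilon(\phi)=\inf_{\alpha>0,\ y\in\mathcal O(x)}\|\alpha\mathcal H(\phi)-\mathcal H(y)\|.$$

**Norms.** Products of signals are entrywise, and $e_f=(e^{\mathrm i2\pi kf})_{k=0}^{n-1}$. For signals, define
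$$\langle g,h\rangle=\frac1N\sum_kg_k\bar h_k,\qquad \|g\|_p^p=\frac1N\sum_k|g_k|^p,\qquad \hat g(f)=\langle g,e_f\rangle,$$
$$\|g\|_W=N\int_0^1|\hat g(f)|\,df,\qquad \|g\|_U=\max_f|\hat g(f)|.$$
The inversion formula $g=N\int\hat g(f)e_f\,df$ and Parseval's identity give
$$\|g\|_\infty\le\|g\|_W\le\sqrt N\|g\|_2,\qquad|\langle g,h\rangle|\le\|g\|_W\|h\|_U.\tag{5}$$

Matrices carry the Frobenius inner product. Let
$$v_k=1-\frac{|k-N+1|}{N},\qquad t_k=\frac k{2N},\qquad u_f=N^{-1/2}(e^{\mathrm i2\pi jf})_{j=0}^{N-1}.$$
Then $\mathcal H(e_f)=u_fu_f^T$ and $\langle\mathcal H(g),\mathcal H(h)\rangle=\langle vg,h\rangle$. In particular, $\widehat{vh}(f)=u_f^H\mathcal H(h)\bar u_f$. Since $N\int u_fu_f^H\,df=I$, the Cauchy–Schwarz inequality gives
$$\|vh\|_W\le\|\mathcal H(h)\|_*,\qquad\|vh\|_U\le\|\mathcal H(h)\|\le\|h\|_U.\tag{6}$$
For $\Xi=\operatorname{diag}(j/N)$, $\chi_k=e^{\mathrm i(\theta+\omega k)}$ and $D_\omega=\operatorname{diag}(e^{\mathrm i\omega j})$, we have
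$$\mathcal H(th)=\tfrac12\big(\Xi\mathcal H(h)+\mathcal H(h)\Xi\big),\qquad\mathcal H(\chi h)=e^{\mathrm i\theta}D_\omega\mathcal H(h)D_\omega.\tag{7}$$
Thus multiplication by $t$ does not increase $\|\mathcal H(\cdot)\|_*$, and multiplication by $\chi$ preserves it.

Finally, let $\Phi=[u_{f_1},\dots,u_{f_r}]$, and let $\Pi$ be the orthogonal projection onto its range. The projection away from the tangent space at $\mathcal H(x)=\Phi\operatorname{diag}(a)\Phi^T$ is
$$\mathcal P_{\mathcal T^\perp}(Z)=(I-\Pi)Z(I-\bar\Pi).$$

## III. Theoretical Guarantees

We first treat an accurate reference and exact magnitudes, and then allow noise.

**Theorem 1.** *Under the model of Section II, suppose that*
$$m\ge Cr\log^4n.$$
*With probability at least $1-n^{-2}$, the following holds for all $\phi\in\mathbb C^n$ simultaneously. If*
$$\varepsilon(\phi)<c\log^{-3/2}n,$$
*then (2) has a unique minimizer, and this minimizer belongs to $\mathcal O(x)$.*

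*Remark 1 (Comparison with [2]).* The sample size has the same order as the bound of Chen and Chi for samples with phases, although their theorem covers deterministic incoherent signals. Modulo $\mathcal O(x)$, the signal has $3r-2$ real parameters. The bound exceeds this count by $O(\log^4n)$.

*Remark 2 (The choice of operator $\mathcal F$).* The first term of (3) cancels the slope of the nuclear norm along the signal. The second pushes $z$ against the magnitude constraints. When the moduli $|a_l|$ are equal, $\mathcal F(\mathcal H(x))$ is close to $2\operatorname{sgn}\mathcal H(x)$, which corresponds to $\lambda=1$ in [1].

*Remark 3 (Self-constructed references).* The event in Theorem 1 depends only on $x$ and $\Omega$. A reference computed from the same samples is therefore allowed. Such references are among the motivating examples in [1].

**Corollary 1.** *On the event of Theorem 1, let $\varepsilon(\phi)<c\log^{-3/2}n$. Suppose the observations satisfy $|b_k-|x_k||\le\delta\le\sqrt r$ on $\Omega$. Replace the constraints in (2) by $|z_k|\le b_k+\delta$. Then a minimizer exists, and every minimizer $z$ satisfies*
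$$\min_{y\in\mathcal O(x)}\frac{\|\mathcal H(z-y)\|_*}{\|\mathcal H(x)\|_*}\le C\log^2n\cdot\frac{\delta}{\sqrt r}.$$

A typical magnitude has order $\sqrt r$, so relative noise is amplified by $O(\log^2n)$.

## IV. Extensions to Weak Prior Information

We now allow the reference to miss almost all of the signal. Fix a set $\mathcal S\subset\{1,\dots,r\}$ of size $s$ and a number $d\ge s$. Suppose that
$$\phi=\sum_{l\in\mathcal S}\alpha_la_le_{f_l+\delta_l}+\nu,\qquad|\alpha_l-1|\le\tfrac12,\quad|\delta_l|\le\frac cn,\quad\|\nu\|_\infty^2\le dL.\tag{8}$$
Here $\alpha_l\in\mathbb C$ and $\delta_l\in\mathbb R$ are fixed. The vector $\nu$ and the frequencies are jointly independent of the phases and $\Omega$. The method does not know $\mathcal S$, $\alpha_l$, $\delta_l$ or $\nu$.

Let $\hat\sigma^2$ be the average of $|x_k|^2$ over $\Omega$, and let $m_k$ be the multiplicity of $k$ in $\Omega$. Form the back-projection
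$$\psi_k=\frac{nm_k}m\big(|x_k|^2-\hat\sigma^2\big)\phi_k,\qquad B=\widehat{v\psi}.\tag{9}$$
Choose $\tilde f_1,\dots,\tilde f_r$ successively. Each maximizes $|B|$ among the multiples of $n^{-2}$ at distance at least $\Delta/2$ from the earlier choices. The new reference is
$$\phi^+=\sum_{l=1}^rB(\tilde f_l)e_{\tilde f_l}.$$

**Theorem 2.** *Under the model of Section II and (8), suppose that*
$$\frac{s^2}d\ge C\log^7n,\qquad C\,\frac{r^2d}{s^2}\log^7n\le m\le n.\tag{10}$$
*With probability at least $1-2n^{-2}$, program (2) with reference $\phi^+$ has a unique minimizer, and this minimizer belongs to $\mathcal O(x)$.*

*Remark 4 (The value of a partial reference).* Suppose that $\nu$ consists of $O(s)$ sinusoids with bounded amplitudes and independent random phases, plus independent Gaussian noise of variance $O(s)$. Then (8) holds with $d=O(s)$ with high probability. The sample size becomes
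$$m=O\big((r^2/s)\log^7n\big).$$
Any fixed fraction of the sinusoids therefore gives a nearly linear sample size. For $r=n^{0.9}$ and $m=n$, it suffices to approximate $O(n^{0.8}\log^7n)$ sinusoids, a vanishing fraction of the signal.

## V. Optimization Algorithm

The nuclear norm and the magnitude constraints are semidefinite representable. Hence (2) is a semidefinite program with matrices of order $O(n)$.

**Algorithm 1: Reference-based recovery from magnitudes**

*Input:* $\Omega$, the magnitudes on $\Omega$, the order $r$ and a reference $\phi$.

1. Compute $\psi$ and $B$ from (9).
2. Select $r$ separated peaks of $|B|$ and form $\phi^+$.
3. Compute $\mathcal F(\mathcal H(\phi^+))$ from (3).
4. Return a minimizer of (2) with reference $\phi^+$.

Since a small fragment of the signal is enough, the reference can also be guessed.

**Corollary 2.** *Under the model of Section II, suppose that $Cr\log^7n\le m\le n$. There is an explicit list of*
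$$\exp\!\big(O((1+r^2/m)\log^8n)\big)$$
*references, depending only on $n,r,m,\kappa$, with the following property. With probability at least $1-2n^{-2}$, Algorithm 1 returns an element of $\mathcal O(x)$ for at least one of them.*

Testing the outputs thus finds a signal of Hankel rank at most $r$ that matches all observed magnitudes. We do not prove that every signal passing this test lies in $\mathcal O(x)$. For $m=n$, the exponent is governed by $r^2/n$. This is the hardness parameter observed empirically in [3] for positive two-dimensional signals.

## VI. Conclusion

For the random model considered here, maximizing the correlation with a reference in the lifting domain recovers an off-grid signal without any measured phase. Under (8) and (10) with $d=O(s)$, about $r^2/s$ magnitudes suffice. The analysis is asymptotic, and its logarithmic exponents are not optimized. It does not cover positive amplitudes, and it does not show that efficient methods need $r^2/s$ samples.

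## Appendix A: Proof of Theorem 1

We use the following standard tools.

**(T1) Large sieve [19].** If a multi-set of frequencies has at most $M$ points in each arc of length $1/N$, then
$$\sum_f|\hat g(f)|^2\lesssim M\|g\|_2^2,\qquad\Big\|\sum_fc_fe_f\Big\|_2^2\lesssim M\sum_f|c_f|^2.$$
This follows from the usual form by splitting the points into $3M$ sets that are $1/N$-separated. In particular, $\|x\|_2\lesssim\sqrt r$.

**(T2) Talagrand's inequality [20, Theorem 2.1.13].** A convex 1-Lipschitz function of independent variables in the complex unit disc deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2}$.

**(T3) Hypercontractivity [21].** Write $|||X|||=(\mathbb E|X|^L)^{1/L}$. A polynomial $X$ of degree at most $j$ in independent uniform phases and their conjugates satisfies $|||X|||\le L^{j/2}(\mathbb E|X|^2)^{1/2}$.

**(T4) Symmetrization and contraction [22, Lemma 6.3, Theorem 4.12].** Let $X_j$ be i.i.d., let $\epsilon_j$ be independent random signs, and let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. For a bounded separable class of real functions $F$,
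$$\Big|\Big|\Big|\sup_F\Big|\sum_j\big(\varphi(F(X_j))-\mathbb E\varphi(F(X_j))\big)\Big|\ \Big|\Big|\Big|\le4\,\Big|\Big|\Big|\sup_F\Big|\sum_j\epsilon_jF(X_j)\Big|\ \Big|\Big|\Big|.$$

**(T5) Moments and maxima.** Markov's inequality gives $|X|\le e^3|||X|||$ with probability at least $1-n^{-3}$. A maximum over $O(n)$ variables costs a constant factor in $|||\cdot|||$. So does the supremum of a trigonometric polynomial of degree less than $n$, which is at most twice its maximum on $13n$ equispaced points. For a sum $X$ of independent centered variables bounded by $b_j$, Hoeffding's and Bernstein's inequalities give
$$|||X|||\lesssim\Big(L\sum_jb_j^2\Big)^{1/2},\qquad|||X|||\lesssim\sqrt{L\,\mathbb E|X|^2}+L\max_jb_j.$$

For $b\in\mathbb R^N$, put $\Phi_b=\operatorname{diag}(b)\Phi$ and $\|b\|_{BV}=\max_j|b_j|+\sum_j|b_{j+1}-b_j|$. Summation by parts bounds the $(p,l)$ off-diagonal entry of $\Phi^H\Phi_b$ by $\|b\|_{BV}/(2N|f_p-f_l|)$. Summing along rows and using separation gives
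$$\|\Phi^H\Phi_b-\operatorname{mean}(b)I\|\le2\|b\|_{BV}/L.\tag{11}$$
Thus the singular values of $\Phi$ are $1+O(1/L)$, and the nonzero singular values of $\mathcal H(x)$ lie in $[1/2,2\kappa]$.

The proof rests on four lemmas.

**Lemma 1.** *Put $M=r^2/N+L$. With probability $1-O(n^{-3})$, each arc of length $1/N$ contains $O(M)$ differences $f_p-f_j$ with $p\ne j$, and*
$$\|x\|_\infty\lesssim\sqrt{rL},\qquad\big\||x|^2-\sigma^2\big\|_U\lesssim L\sqrt M\lesssim rL^{-10}.$$

*Proof.* Fix an arc $I$ of length $2/N$. By separation, the number of $j<p$ with $f_p-f_j\in I$ is zero or one. Its conditional mean given the earlier frequencies is $O(r/N)$. The sum over $p$ is therefore dominated by a binomial variable with mean $O(r^2/N)$. Chernoff's bound and a union bound over $N$ such arcs and their reflections prove the first claim.

The bound on $\|x\|_\infty$ follows from (T5). Finally,
$$\widehat{(|x|^2-\sigma^2)}(f)=\sum_{p\ne j}a_p\bar a_j\,\hat e_0(f-f_p+f_j).$$
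Given the frequencies, these terms are orthogonal. By (T1), the second moment is $O(M)$. Apply (T3) and (T5). ∎

**Lemma 2.** *For all $\Delta$-separated frequencies and all $h\in\mathbb C^n$,*
$$\|\mathcal H(h)\|_*\lesssim\|\mathcal P_{\mathcal T^\perp}\mathcal H(h)\|_*+\sum_{l=1}^r\big(|\widehat{vh}(f_l)|+|\widehat{tvh}(f_l)|\big).$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *With probability $1-O(n^{-3})$, every $g\in\mathbb C^n$ satisfies*
$$\sum_{l=1}^r|\hat g(f_l)|\lesssim|\langle g,x\rangle|+L^{3/2}\|\operatorname{Re}(\bar xg)\|_1+L^{-1/2}\|g\|_W.$$

*Proof.* See Appendix C. ∎

Write $\operatorname{avg}$ for the average over all indices and $\operatorname{avg}_\Omega$ for the average over $\Omega$.

**Lemma 4.** *Let $m\ge L^2$. With probability $1-O(n^{-3})$, all $g\in\mathbb C^n$ and $\zeta\in\{\pm1,\pm\mathrm i\}$ satisfy*
$$\big|(\operatorname{avg}_\Omega-\operatorname{avg})\big(\operatorname{Re}(\zeta\bar xg)\big)_+\big|\le\eta\|g\|_W,\qquad\eta=C\sqrt{rL/m}.$$

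*Proof.* Condition on an $x$ satisfying Lemma 1, and write $\Omega=\{k_1,\dots,k_m\}$. By (T4) and the inversion formula, it suffices to bound
$$\sup_f\Big|\frac1m\sum_j\epsilon_j\bar x_{k_j}e^{\mathrm i2\pi fk_j}\Big|.$$
By (T5), its moment norm is $O(\sqrt{rL/m}+L\sqrt{rL}/m)$. ∎

We now work on the events of these lemmas. By (7), their conclusions hold with $x$ replaced by any element of $\mathcal O(x)$. We may also assume that no $x_k$ vanishes and that $\Omega$ contains two distinct indices. The total failure probability is at most $n^{-2}$.

**Step 1: Alignment.** Put $G=\mathcal F(\mathcal H(\phi))$ and $\varepsilon_0=cL^{-3/2}$. The operator $\mathcal F$ is invariant under positive scaling. After scaling $\phi$ and moving $x$ within its orbit, we have $\|\mathcal H(\phi-x)\|\le\varepsilon_0$.

For $y\in\mathcal O(x)$ with $\|\mathcal H(\phi-y)\|\le1/8$,
$$\|G-\mathcal F(\mathcal H(y))\|\lesssim\|\mathcal H(\phi-y)\|.\tag{12}$$
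Indeed, for $Z=\mathcal H(\phi)$ or $\mathcal H(y)$, consider the spectral projection of $\left[\begin{smallmatrix}0&Z\\Z^H&0\end{smallmatrix}\right]$ onto the eigenvalues above $1/4$. Its upper right block is $\frac12\operatorname{sgn}([Z]_r)$. The spectral gap is at least $1/4$, so the Davis–Kahan theorem [23] controls the first term of (3). The second term is Lipschitz because $\|Z\|\ge3/8$.

Let $y=\chi x$ maximize $\operatorname{Re}\langle G,\mathcal H(y)\rangle$ on the compact set $\mathcal O(x)$. Put $\lambda=1/\|\mathcal H(x)\|\in[1/(2\kappa),2]$. The nuclear and Frobenius norms of the lifting are constant on the orbit. In particular, $x$ maximizes $\operatorname{Re}\langle\operatorname{sgn}\mathcal H(x),\mathcal H(\cdot)\rangle$ there. Hence (12) gives
$$0\le\operatorname{Re}\langle G,\mathcal H(y-x)\rangle\le-\tfrac\lambda2\|\mathcal H(y-x)\|_F^2+C\varepsilon_0\sqrt{2r}\,\|\mathcal H(y-x)\|_F.$$
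Thus $\langle v|x|^2,|\chi-1|^2\rangle\lesssim r\varepsilon_0^2$. Since $|\chi-1|^2=2-\chi-\bar\chi$, Lemma 1 and (6) imply
$$\langle v,|\chi-1|^2\rangle\lesssim\varepsilon_0^2+L^{-10}\lesssim\varepsilon_0^2.$$

It follows that $|\chi_k-1|\lesssim\varepsilon_0$ for all but $N/100$ indices in the interval where $v_k\ge1/2$. Every integer $j\in[0,N/2]$ is a difference of two such indices, so $|e^{\mathrm i\omega j}-1|\lesssim\varepsilon_0$. Every index is reached from a good one in at most four such steps. Therefore $\|\chi-1\|_\infty\lesssim\varepsilon_0$, and (7) gives $\|\mathcal H(y-x)\|\lesssim\varepsilon_0$.

Rename $y$ as $x$. Now $x$ maximizes $\operatorname{Re}\langle G,\mathcal H(\cdot)\rangle$ on the orbit, and (12) gives
$$G=\operatorname{sgn}\mathcal H(x)+\lambda\mathcal H(x)+E,\qquad\|E\|\lesssim\varepsilon_0.\tag{13}$$

**Step 2: Control of perturbations.** Write $z=x+h$ and $h=h_0+h_1$, where $h_1\in\operatorname{span}_{\mathbb R}\{\mathrm ix,\mathrm itx\}$ and $h_0$ is orthogonal to this plane for $\operatorname{Re}\langle v\,\cdot,\cdot\rangle$. Define
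$$R=v\operatorname{Re}(\bar xh)=v\operatorname{Re}(\bar xh_0),\qquad\rho=\|\mathcal P_{\mathcal T^\perp}\mathcal H(h)\|_*=\|\mathcal P_{\mathcal T^\perp}\mathcal H(h_0)\|_*.$$
The last equality follows from (7).

Take $g=vh_0$ or $g=tvh_0$. Orthogonality makes $\langle g,x\rangle$ real, so
$$|\langle g,x\rangle|\le\|\operatorname{Re}(\bar xg)\|_1\le\|R\|_1.$$
Also $\|g\|_W\le\|\mathcal H(h_0)\|_*$ by (6) and (7). Insert Lemma 3 into Lemma 2 and absorb the term containing $L^{-1/2}$. This yields
$$\|\mathcal H(h_0)\|_*\lesssim\rho+L^{3/2}\|R\|_1.\tag{14}$$

**Step 3: Optimality.** Let $\mathcal J$ be the objective of (2). The vector $h_1$ is tangent to the orbit at $x$. By the two maximality properties in Step 1,
$$\operatorname{Re}\langle G,\mathcal H(h_1)\rangle=\operatorname{Re}\langle\operatorname{sgn}\mathcal H(x),\mathcal H(h_1)\rangle=0.$$
The subgradient inequality for the nuclear norm and (13) give
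$$\begin{aligned}\mathcal J(z)-\mathcal J(x)&\ge\rho+\operatorname{Re}\langle\operatorname{sgn}\mathcal H(x)-G,\mathcal H(h_0)\rangle\\&\ge\rho+\lambda\|R\|_1-2\lambda\|R_+\|_1-C\varepsilon_0\|\mathcal H(h_0)\|_*.\end{aligned}$$
Lemma 4 gives $\|R_+\|_1\le2\operatorname{avg}_\Omega R_++2\eta\|\mathcal H(h_0)\|_*$. Choose the constants in the theorem so that $(\varepsilon_0+\eta)L^{3/2}$ is sufficiently small. Then (14) implies
$$\mathcal J(z)-\mathcal J(x)\ge\tfrac12\big(\rho+\lambda\|R\|_1\big)-4\lambda\operatorname{avg}_\Omega R_+.\tag{15}$$

If $z$ is feasible, then $\operatorname{Re}(\bar x_kh_k)\le|x_k|(|z_k|-|x_k|)\le0$ on $\Omega$. If also $\mathcal J(z)\le\mathcal J(x)$, then (15) and (14) force $h_0=0$. Thus $z=(1+\mathrm i(\theta+\omega t))x$ for some real $\theta,\omega$. Feasibility at two distinct indices forces $\theta=\omega=0$. Hence $x$ is the unique minimizer. ∎

## Appendix B: Proof of Lemma 2

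Put $Z=\mathcal H(h)$, $\rho=\|\mathcal P_{\mathcal T^\perp}Z\|_*$ and $Y_b=Z\bar\Phi_b$. Write $Y_1=Z\bar\Phi$. Since $Z=Z^T$, estimate (11) gives
$$\|Z\|_*\le\rho+2\|Z\bar\Pi\|_*\le\rho+4\|Y_1\|_*.\tag{16}$$
We show that $Y_1$ is close to a matrix whose columns are sinusoids with affine envelopes.

Fix a small $\beta>0$. The constants in this appendix do not depend on $\beta$. For $0\le j<N$, set
$$b_j=\min\Big\{1,\frac j{\beta N},\frac{N-1-j}{\beta N}\Big\},\qquad b'_j=N(b_j-b_{j-1}),$$
with $b_{-1}=0$. Then $b'$ has mean zero and $\|b'\|_{BV}\lesssim1/\beta$. For large $n$, (11) gives
$$\|\Phi_{1-b}\|\le2\sqrt\beta,\qquad\|\Phi_{b'}\|\lesssim\frac1\beta,\qquad\|\Pi\Phi_{b'}\|\lesssim\frac1{\beta L}.$$
Define $A$ by $\Pi Y_{b'}=\Phi A$. Since
$$(I-\Pi)Y_{b'}=(\mathcal P_{\mathcal T^\perp}Z)\bar\Phi_{b'}+(I-\Pi)Z\,\overline{\Pi\Phi_{b'}},$$
we obtain
$$\|Y_{b'}-\Phi A\|_*\lesssim\beta^{-1}(\rho+\|Z\|_*/L),\qquad\|A\|_*\lesssim\beta^{-1}\|Z\|_*.\tag{17}$$

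The Hankel structure and $b_{-1}=b_{N-1}=0$ give, for $0\le j\le N-2$,
$$Y_b(j+1,l)=e^{\mathrm i2\pi f_l}\big(Y_b(j,l)-N^{-1}Y_{b'}(j,l)\big).$$
Let $S$ be the downward shift on $\mathbb C^N$ and $D=\operatorname{diag}(e^{\mathrm i2\pi f_l})$. Solving the recurrence yields
$$Y_b=\Phi D_0-\mathcal V(Y_{b'}),\qquad\mathcal V(Y)=\frac1N\sum_{j=1}^{N-1}S^jYD^j,$$
with $D_0$ diagonal. The map $\mathcal V$ does not increase the nuclear norm.

Set $K_{ll}=0$ and $K_{pl}=[N(1-e^{\mathrm i2\pi(f_p-f_l)})]^{-1}$ for $p\ne l$. Summing geometric series gives
$$\mathcal V(\Phi A)=\Xi\Phi\operatorname{diag}(A_{ll})+\Phi\operatorname{diag}\Big(\sum_pK_{pl}A_{pl}\Big)-\Phi(K\circ A),$$
where $\circ$ is the entrywise product. By separation, each row of $K$ has Euclidean norm at most $L^{-2}$. For Euclidean unit vectors $y,y'$,
$$\|K\circ(yy'^T)\|_*\le\|\operatorname{diag}(y)K\|_F\|\operatorname{diag}(y')\|_F\le L^{-2}.$$
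The SVD of $A$ therefore gives $\|K\circ A\|_*\le L^{-2}\|A\|_*$.

Combining this with (17) and $Y_1=Y_b+Y_{1-b}$, we find diagonal matrices $D_1,D_2$ such that
$$Y_1=\Phi D_1+\Xi\Phi D_2+E,\qquad\|E\|_*\lesssim\frac\rho\beta+\Big(\sqrt\beta+\frac1{\beta L}\Big)\|Z\|_*.\tag{18}$$

The $l$-th diagonal entries of $\Phi^HY_1$ and $\Phi^H\Xi Y_1$ are $\widehat{vh}(f_l)$ and $\widehat{tvh}(f_l)$. The latter identity uses (7) and $Z=Z^T$. Thus (18) gives a $2\times2$ linear system for $((D_1)_{ll},(D_2)_{ll})$. Its matrix is
$$\begin{bmatrix}1&1/2\\1/2&1/3\end{bmatrix}+O(1/N),$$
which has a bounded inverse. The sum of the absolute diagonal entries of a matrix is at most its nuclear norm. Hence
$$\|D_1\|_*+\|D_2\|_*\lesssim\sum_l\big(|\widehat{vh}(f_l)|+|\widehat{tvh}(f_l)|\big)+\|E\|_*.$$
Insert this and (18) into (16). Taking first $\beta$ small and then $n$ large absorbs the multiple of $\|Z\|_*$. ∎

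## Appendix C: Proof of Lemma 3

By homogeneity, it suffices to consider all $g$ with
$$\|g\|_W\le1,\qquad\|\operatorname{Re}(\bar xg)\|_1\le L^{-2},\tag{19}$$
and to prove $\sum_l|\hat g(f_l)|\lesssim|\langle g,x\rangle|+L^{-1/2}$.

Put $\tau=L^5/\sqrt r$ and $q=g\mathbf 1_{\{|g|\le\tau\}}$. By (4),
$$\tau\le L^{-3/2},\qquad r\tau/\sqrt N\lesssim L^{-3/2}.\tag{20}$$
Each of Steps 1–3 holds with probability $1-O(n^{-3})$, uniformly in $g$.

**Step 1: Large entries have little mass.** We claim that (19) implies
$$\|g-q\|_1\le C_0L^{-2}/\sqrt r.\tag{21}$$

For $1/n\le\delta\le1$, the unit ball of $\|\cdot\|_W$ has a $\delta$-net in $\|\cdot\|_\infty$ of logarithmic size $O(L^2/\delta^2)$. Indeed, the inversion formula writes $g=\mathbb E[\zeta e_f]$ for a random pair $(\zeta,f)$ with $|\zeta|\le1$. By Hoeffding's inequality, some average of $O(L/\delta^2)$ such terms is within $\delta/2$ of $g$. Round its parameters to grids of mesh $n^{-3}$.

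Condition on the frequencies. For each level $\vartheta=2^j\tau<1$, $j\ge0$, take a net with $\delta=c_1\vartheta/\sqrt L$, where $c_1$ is a small constant. For a net point $\tilde g$, put
$$I=\{k:\vartheta/2\le|\tilde g_k|\le3\vartheta\},\qquad\mu=|I|/N,\qquad X=\|\operatorname{Re}(\bar x\tilde g)\mathbf 1_I\|_1.$$
As a function of the unimodular phase factors, $X$ is convex. By (T1), it is $O(\vartheta\sqrt\mu)$-Lipschitz. Comparing the second and fourth moments of each entry gives $\mathbb EX\ge c_2\sqrt r\,\vartheta\mu$, with $c_2$ independent of $c_1$.

Apply (T2) with $u=CL^{3/2}/(c_1\vartheta)$, and take a union bound over all levels and net points. We obtain
$$X\ge c_2\sqrt r\,\vartheta\mu-\frac{CL^{3/2}\sqrt\mu}{c_1}\ge\frac{c_2}2\sqrt r\,\vartheta\mu-\frac{CL^3}{c_1^2\vartheta\sqrt r}.$$

Now let $\tilde g$ approximate $g$. By Lemma 1, replacing $\tilde g$ by $g$ while keeping $I$ fixed changes $X$ by at most $Cc_1\sqrt r\,\vartheta\mu$. Fix $c_1$ so that $Cc_1\le c_2/4$. Since
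$$\{\vartheta<|g|\le2\vartheta\}\subset I\subset\{\vartheta/4\le|g|\le4\vartheta\},$$
it follows that
$$\sqrt r\,\|g\mathbf 1_{\{\vartheta<|g|\le2\vartheta\}}\|_1\lesssim\|\operatorname{Re}(\bar xg)\mathbf 1_{\{\vartheta/4\le|g|\le4\vartheta\}}\|_1+\frac{L^3}{\vartheta\sqrt r}.$$
Each index occurs on the right for at most five levels. Summing over the levels proves (21).

**Step 2: Evaluation at random frequencies.** Generate the frequencies by rejection from i.i.d. uniform points $F_1,F_2,\dots$, and attach an independent uniform phase factor $\zeta_p$ to each point. Each point is accepted with conditional probability at least $1-2r\Delta\ge3/4$. Except with probability $e^{-cr}$, the first $2r$ points suffice, and
$$x=\sum_{p\le2r}\beta_p\zeta_pe_{F_p}.$$
The numbers $\beta_p\in[0,\kappa]$ depend only on the $F$'s. Set them to zero on the exceptional event.

Fix $J\subset\{1,\dots,2r\}$, and let $y=\sum_{l\in J}\epsilon_le_{F_l}$ with independent random signs. Note that $\mathbb E|\hat w(F_l)|=\|w\|_W/N$. Applying (T4) to real and imaginary parts gives, for every fixed bounded class $\mathcal W\subset\mathbb C^n$,
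$$\Big|\Big|\Big|\sup_{w\in\mathcal W}\sum_{l\in J}|\hat w(F_l)|\ \Big|\Big|\Big|\lesssim\frac rN\sup_{\mathcal W}\|w\|_W+\Big|\Big|\Big|\sup_{\mathcal W}|\langle w,y\rangle|\ \Big|\Big|\Big|.\tag{22}$$
For fixed $w$, (T5) and the identity $\widehat{yw}(f)=\sum_l\epsilon_l\hat w(f-F_l)$ give
$$|||\,\|y\|_\infty|||\lesssim\sqrt{rL},\qquad|||\,\|yw\|_U|||\lesssim\sqrt{rL/N}\,\|w\|_2+L\|w\|_U.\tag{23}$$
The bounds in (23) also hold for $\bar y$, and with uniform phase factors in place of the signs.

Let $\mathcal C$ be the deterministic class of all pairs $(g,q)$ satisfying $\|g\|_W\le1$, $\|q\|_\infty\le\tau$ and (21). On this class, $\|g-q\|_W\lesssim1+\sqrt N\tau$. Equations (20)–(23) yield
$$\sup_{\mathcal C}\sum_{l=1}^r|\widehat{(g-q)}(f_l)|\lesssim\frac rN+\frac{r\tau}{\sqrt N}+\frac{\sqrt{rL}}{L^2\sqrt r}\lesssim L^{-3/2}.\tag{24}$$

Next, let $q$ be the truncation of a vector satisfying (19). By Lemma 1, $w=x\operatorname{Re}(\bar xq)$ lies in the deterministic class
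$$\{w:\|w\|_\infty\le CrL\tau,\ \|w\|_1\le C\sqrt{rL}\,L^{-2}\}.$$
Applying (22) to this class gives
$$\sum_{l=1}^r\big|\langle x\operatorname{Re}(\bar xq),e_{f_l}\rangle\big|\lesssim rL\frac{r\tau}{\sqrt N}+\frac rL\lesssim rL^{-1/2}.\tag{25}$$

**Step 3: Interactions of three frequencies.** Define
$$T_l=\sum_{p,j}a_p\bar a_j\,\hat q(f_l-f_p+f_j),\qquad T'_l=\sum_{p,j}a_pa_j\,\overline{\hat q(f_p+f_j-f_l)},$$
where both sums require $p,j,l$ to be distinct. We claim that
$$\sup_{\mathcal C}\sum_{l=1}^r(|T_l|+|T'_l|)\lesssim rL^{-1/2}.\tag{26}$$

Use the representation in Step 2, and enlarge the outer sum to all $2r$ points. Assign the indices independently and uniformly to three sets $J_1,J_2,J_3$. A triple $(l,p,j)$ of distinct indices lies in $J_1\times J_2\times J_3$ with probability $1/27$. By the triangle inequality, it suffices for $T_l$ to bound, for each fixed partition, the moment norm of
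$$\sup_{\mathcal C}\sum_{l\in J_1}\Big|\sum_{p\in J_2,\,j\in J_3}\beta_p\beta_j\zeta_p\bar\zeta_j\,\hat q(F_l-F_p+F_j)\Big|.$$
Given the $F$'s, its $L$-th moment over the phases is convex and even in each $\beta_p$. Replacing every $\beta_p$ by $\kappa$ can therefore only increase that moment. This removes the dependence caused by rejection.

Put $y_2=\sum_{p\in J_2}\zeta_pe_{F_p}$ and $y_3=\sum_{p\in J_3}\zeta_pe_{F_p}$. Conditionally on them, apply (22) with $J=J_1$ to the class $\{y_2\bar y_3q:(g,q)\in\mathcal C\}$, and call the signed sum $y_1$. By (5), (20) and (23), the first term of (22) has moment norm $O(rL\cdot r\tau/\sqrt N)=O(rL^{-1/2})$.

For the second term, put $Y=y_1\bar y_2y_3$. Then
$$|\langle y_2\bar y_3q,y_1\rangle|=|\langle q,Y\rangle|\le\|g\|_W\|Y\|_U+\|g-q\|_1\|Y\|_\infty.$$
The three factors of $Y$ are independent. Hence $|||\,\|Y\|_\infty|||\lesssim(rL)^{3/2}$. Three successive applications of (23), starting with $w=e_0$, give
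$$|||\,\|Y\|_U|||\lesssim rL\sqrt{rL/N}+rL^2/\sqrt N+L^3\lesssim rL^{-5}.$$
Together with (21), these bound the second term by $O(rL^{-1/2})$.

For $T'_l$, use the class $\{y_2y_3\bar q\}$ and $Y=\bar y_1y_2y_3$. The estimates are identical. Markov's inequality now proves (26).

**Step 4: Conclusion.** Put $x^{(2)}=\sum_pa_p^2e_{2f_p}$. Take the transform of
$$2x\operatorname{Re}(\bar xq)=|x|^2q+x^2\bar q$$
at $f_l$, and separate the terms with repeated indices. This gives
$$\sigma^2\hat q(f_l)=2\langle x\operatorname{Re}(\bar xq),e_{f_l}\rangle-T_l-T'_l-a_l\big(\langle q,x\rangle+2\overline{\langle q,x\rangle}\big)-E_l,$$
where
$$E_l=\bar a_l\,\widehat{xq}(2f_l)+\widehat{x^{(2)}\bar q}(f_l)-2|a_l|^2\hat q(f_l)-2a_l^2\,\overline{\hat q(f_l)}.$$
Each arc of length $1/N$ contains at most two of the points $2f_l$. Thus (T1) gives $\|xq\|_2+\|x^{(2)}\bar q\|_2\lesssim\sqrt r\,\tau$. A second use of (T1), with Cauchy–Schwarz, gives $\sum_l|E_l|\lesssim r\tau$.

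Sum the absolute values over $l$. Using (20), (25), (26) and $\sigma^2\ge r$, we obtain
$$\sum_l|\hat q(f_l)|\lesssim|\langle q,x\rangle|+L^{-1/2}.$$
Finally, $|\langle g-q,x\rangle|\le\kappa\sum_l|\widehat{(g-q)}(f_l)|$. By (24), we may replace $q$ by $g$ on both sides. ∎

## Appendix D: Proof of Theorem 2

Since $d\ge s$ and $s\le r$, condition (10) implies the sample bound of Theorem 1. It remains to show that $\varepsilon(\phi^+)<cL^{-3/2}$ with probability $1-O(n^{-3})$.

**Step 1: Back-projection.** Put $\gamma_l=\alpha_l|a_l|^2$ and $\Gamma=\sum_{l\in\mathcal S}\gamma_le_{\delta_l}$. We claim that
$$\|\psi-\Gamma x\|_U\lesssim L^2\sqrt d\,\big(1+r/\sqrt m\big).\tag{27}$$

Condition on $\nu$ and on frequencies satisfying the first claim of Lemma 1. Direct expansion gives
$$\begin{aligned}(|x|^2-\sigma^2)\phi-\Gamma x={}&\sum_{l\in\mathcal S}\sum_p\sum_{j\notin\{p,l\}}\alpha_la_la_p\bar a_j\,e_{f_l+\delta_l+f_p-f_j}\\&-\sum_{l\in\mathcal S}\gamma_la_le_{f_l+\delta_l}+\sum_{p\ne j}a_p\bar a_j\,e_{f_p-f_j}\nu.\end{aligned}$$
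At a fixed frequency, the transforms of the three sums are polynomials of degrees three, one and two in the phases. Each monomial occurs at most twice. By orthogonality and (T1), their second moments are $O(sM)$, $O(s)$ and $O(MdL)$. Therefore (T3) and (T5) give
$$\|(|x|^2-\sigma^2)\phi-\Gamma x\|_U\lesssim L^{3/2}\sqrt{Md}.$$
Also $\|\phi\|_\infty\lesssim\sqrt{dL}$ by (T5).

Now condition on $x$ and $\phi$. Let $\psi_0$ be given by (9) with $\sigma^2$ in place of $\hat\sigma^2$. Its mean is $(|x|^2-\sigma^2)\phi$. Lemma 1 and (T5) give
$$\|\psi_0-(|x|^2-\sigma^2)\phi\|_U\lesssim rL\sqrt{dL}\sqrt{L/m},\qquad|\hat\sigma^2-\sigma^2|\lesssim rL\sqrt{L/m}+L\sqrt M.$$
Moreover, $\|\psi-\psi_0\|_U\le2|\hat\sigma^2-\sigma^2|\,\|\phi\|_\infty$. Since $M=r^2/N+L$ and $m\le n$, these estimates prove (27).

Put
$$\xi=L^{-4}+L^2\frac{\sqrt d}s\Big(1+\frac r{\sqrt m}\Big).$$
A large constant in (10) makes $\xi L^{3/2}$ as small as required.

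**Step 2: The common peak shape.** Put $\Psi(f)=\sum_{l\in\mathcal S}\gamma_l\hat v(f-\delta_l)$. By (6) and (27),
$$B(f)=\sum_{l=1}^ra_l\Psi(f-f_l)+O(\xi s).\tag{28}$$
The error is a trigonometric polynomial of degree less than $n$, so its derivative is $O(N\xi s)$.

We have $\hat v(f)=(u_f^Hu_0)^2$. Consequently $|\hat v^{(j)}|\lesssim N^j$ for $j\le3$, and
$$|\hat v(f)|+|\hat v'(f)|/N\lesssim\min\{1,(N|f|)^{-2}\}.\tag{29}$$
Let $\gamma=\sum_l\gamma_l$. Then $|\gamma|\ge s/2$ and $\sum_l|\gamma_l|\lesssim s$. On $|u|\le N/2$, the function $P(u)=|\Psi(u/N)/\gamma|^2$ is therefore within $O(N\max_l|\delta_l|)$, in the $C^2$ norm, of
$$P_0(u)=\Big(\frac{\sin\pi u}{N\sin(\pi u/N)}\Big)^4.$$
We have $P_0(0)=1$. There are absolute constants $u_0,c_0>0$ such that $P_0''\le-1$ for $|u|\le u_0$ and $P_0\le1-c_0$ elsewhere. If the constant in (8) is small, then $|\Psi|$ has a unique maximizer $f_*=O(1/N)$, with $|\Psi(f_*)|\gtrsim s$ and
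$$|\Psi(f_*)|^2-|\Psi(f)|^2\gtrsim s^2\min\{1,N^2|f-f_*|^2\}.\tag{30}$$

**Step 3: Peak selection.** Let $I_l=\{f:|f-f_l|\le\Delta/4\}$. By (28), (29) and separation, $|B|\lesssim\xi s$ outside these arcs. On $I_l$, we have $B=a_l\Psi(\cdot-f_l)+O(\xi s)$ and
$$|B|^2=|a_l\Psi(\cdot-f_l)|^2+E_l,\qquad|E_l|+|E_l'|/N\lesssim\xi s^2.$$
Let $\tilde f_l$ maximize $|B|$ over the grid points of $I_l$, and put $u=\min\{1,N|\tilde f_l-f_l-f_*|\}$. Compare $\tilde f_l$ with the grid point nearest to $f_l+f_*$. Equation (30) gives $u^2\lesssim\xi u+1/n$. Hence
$$N|\tilde f_l-f_l-f_*|\lesssim\xi,\qquad B(\tilde f_l)=a_l\Psi(f_*)+O(\xi s).\tag{31}$$
These peaks exceed every value of $|B|$ outside the arcs. Selecting $\tilde f_l$ excludes all of $I_l$ and no part of another arc. The greedy rule therefore selects exactly one such point from each arc.

Let $\tilde\Phi=[u_{\tilde f_l}]_l$, $\Phi_*=[u_{f_l+f_*}]_l$ and $\Theta=\operatorname{diag}(N(\tilde f_l-f_l-f_*))$. The expansion
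$$\tilde\Phi-\Phi_*=\sum_{j\ge1}\frac{(2\pi\mathrm i)^j}{j!}\Xi^j\Phi_*\Theta^j$$
gives $\|\tilde\Phi-\Phi_*\|\lesssim\xi$. Together with (31), this yields
$$\|\mathcal H(\phi^+)-\Psi(f_*)\mathcal H(e_{f_*}x)\|\lesssim\xi s.$$
Dividing by $|\Psi(f_*)|$ shows that $\varepsilon(\phi^+)\lesssim\xi$. Theorem 1 holds for all references simultaneously, so it applies to $\phi^+$. ∎

## Appendix E: Proofs of the Corollaries

**Proof of Corollary 1.** Use the aligned signal $x$ and the notation of Appendix A. The signal $x$ is feasible. Let $z$ be any feasible point with $\mathcal J(z)\le\mathcal J(x)$, and put $\beta=\delta\sqrt{rL}$.

On $\Omega$ we have $|z|\le|x|+2\delta$, so $R_+\lesssim\beta$ there. Equations (15) and (14), followed by Lemma 4, give
$$\|R\|_1\lesssim\beta,\qquad\|\mathcal H(h_0)\|_*\lesssim L^{3/2}\beta,\qquad\operatorname{avg}_\Omega|R|\lesssim\beta.$$
Squaring the constraint gives $v|h|^2\le2|R|+4\delta|x|+4\delta^2$ on $\Omega$. Hence $\operatorname{avg}_\Omega v|h|^2\lesssim\beta$. Lemma 4, for all four values of $\zeta$, now implies
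$$\|xvh\|_1\lesssim\sqrt{rL\beta}+\eta\|\mathcal H(h)\|_*.$$

Write $h_1=\mathrm ipx$ with $p=\theta+\omega t$, and put $P=|\theta|+|\omega|$. By (6) and (7), $\|\mathcal H(h_1)\|_*\lesssim rP$ and $\|vp^2\|_W\le P^2$. Since $\langle v,p^2\rangle\gtrsim P^2$, Lemma 1 and orthogonality give
$$rP^2\lesssim\langle v|x|^2,p^2\rangle=\operatorname{Re}\langle vh,h_1\rangle\lesssim P\big(\sqrt{rL\beta}+\beta+\eta rP\big).$$
As $\beta\le rL$ and $\eta$ is small, it follows that $rP^2\lesssim L\beta$. Finally,
$$e^{\mathrm ip}-1-\mathrm ip=-\int_0^1(1-u)p^2e^{\mathrm iup}\,du,$$
so (7) gives
$$\|\mathcal H(z-e^{\mathrm ip}x)\|_*\lesssim\|\mathcal H(h_0)\|_*+rP^2\lesssim L^2\delta\sqrt r.$$
Divide by $\|\mathcal H(x)\|_*\ge r/2$. The estimate also shows that the feasible sublevel set is compact, so a minimizer exists. ∎

**Proof of Corollary 2.** Take $s=d=\lceil C_1L^7(1+r^2/m)\rceil$, where $C_1$ is the constant in (10). A large constant in the corollary ensures $s\le r$. The reference $\phi=\sum_{l\le s}a_le_{f_l}$ satisfies (8) and (10).

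List all sums of $s$ sinusoids whose frequencies are multiples of $n^{-5}$ and whose amplitudes lie in $n^{-5}(\mathbb Z+\mathrm i\mathbb Z)$ and have modulus at most $2\kappa$. The list has $n^{O(s)}$ elements. One of them is within $O(n^{-3})$ of $\phi$ in $\|\cdot\|_\infty$.

Using this element changes $\psi$ by $O(rLn^{-3})$ in $\|\cdot\|_U$, so (27) still holds. The rest of Appendix D uses the reference only through (27), and the claim follows. ∎
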